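\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\mf}{\mathcal F}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dm}{\hat\tau_{\rm dm}}
\newcommand{\hht}{\hat\tau_{\rm ht}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf\Large Design-based theory for minimization\\ under arbitrary arrival orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimization is a standard covariate-adaptive design for clinical trials, but its theory assumes independent and identically distributed (i.i.d.) units. We study it in the finite-population framework, where the discrete covariates, the potential outcomes and the order of arrival are fixed and arbitrary. First, we show that minimization balances the covariates under every arrival order, with exponential tail bounds that depend on neither the order nor the sample size. Second, we show that the usual analysis can nevertheless be inconsistent, even with equal allocation and a biased coin. The difference in means is consistent for all bounded populations if and only if the design reduces to stratified randomization. Otherwise no estimator that ignores the arrival order is. A single unit from an otherwise empty center can destroy consistency when all other units are i.i.d. Third, we show that inverse probability weighting over growing blocks gives valid Wald intervals under every arrival order, although its conditional variance need not stabilize. When no covariate profile dies out, this estimator is asymptotically equivalent to the difference in means, so it keeps the precision gained by balancing. The results on balance and validity also cover pairwise sequential randomization and sequential rerandomization with discrete covariates.
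\end{abstract}

\section{Introduction}

Covariate-adaptive designs assign each arriving unit so as to reduce the current covariate imbalance between the treatment arms. Minimization (Taves, 1974; Pocock and Simon, 1975) balances the margins of several factors at once, and is the usual choice when there are too many strata to randomize within each. Trials recruit over long periods, during which centers open and close and the patient population changes. One would therefore like the analysis to be justified by the randomization alone.

The available theory does not provide this. Ma, Hu and Zhang (2015) and Hu and Zhang (2020) showed that marginal imbalances under minimization are bounded in probability, and that within-stratum imbalances grow at the square root of the sample size. Ye, Yi and Shao (2022) obtained valid inference by post-stratification. These results assume i.i.d.\ units. In the design-based framework, Sengupta et al.\ (2025) proved central limit theorems for stable sequential designs, and verified stability for two designs without covariates. Li and Zhao (2026) developed a general theory for inverse probability weighted (IPW) and augmented IPW (AIPW) estimators, with covariate-adaptive randomization and sequential rerandomization among its main applications. Their central limit theorem requires the average conditional variance to concentrate. They did not study the difference in means, which is the estimator that benefits from the balance.

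This leaves three questions open for nonexchangeable units. Does minimization still balance the covariates? Is the usual analysis still valid? If not, is there a valid analysis that is equally precise? We answer all three.

\paragraph*{Balance under every arrival order.}
Theorem~\ref{thm:balance} bounds an exponential moment of the imbalance, uniformly over sample sizes and covariate sequences. For a deterministic rule, boundedness follows from the perceptron cycling theorem (Block and Levin, 1970). A biased coin also takes steps in the wrong direction, so a different argument is needed. Alweiss, Liu and Sawhney (2021) obtained logarithmic imbalance for arbitrary sequences, using an assignment rule built for that purpose.

\paragraph*{Inconsistency of the usual analysis.}
Theorem~\ref{thm:dichotomy} shows that every minimization rule other than stratified randomization makes the difference in means inconsistent for some population. The same holds for regression adjustment, post-stratification and every other estimator that ignores the arrival order. Theorem~\ref{thm:one} shows that adding one unit to an i.i.d.\ sample can be enough to make the difference in means inconsistent. The closest earlier findings concern unequal allocation, under which minimization and related rules can distort the allocation over time or across covariate values (Proschan, Brittain and Kammerman, 2011; Liu, Hu and Ma, 2025; Fang and Ma, 2026). Under equal allocation, symmetry excludes such a shift on average. We find that the shift can still occur, with a random sign that the design never forgets.

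\paragraph*{Valid inference without loss of precision.}
We cut the trial into blocks at the analysis stage and apply the block AIPW estimator of Li and Zhao (2026). Their variance convergence condition can fail under minimization. Theorem~\ref{thm:clt} proves validity without it, for every arrival order. Theorem~\ref{thm:efficiency} shows that the estimator is asymptotically equivalent to the difference in means as long as no covariate profile dies out.

\paragraph*{Notation.}
We write $\I(\cdot)$ for an indicator and set $\sgn(0)=0$. Given an inner product $\ip{\cdot}{\cdot}$ on $\mathbb R^d$, $\|\cdot\|$ is its norm and $P_U$ is the orthogonal projection onto a subspace $U$. The standard normal distribution function is $\Phi$. The letter $C$ denotes a finite constant that does not depend on the sample size and may change between appearances. All proofs are in the Supplementary Material.

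\section{Setting}

\subsection{Covariate-adaptive randomization}

Units $t=1,\ldots,T$ arrive in order and receive treatments $Z_t\in\{-1,1\}$. Unit $t$ has a covariate profile $X_t$ in a fixed finite set $\mathcal X$. Fix a feature map $\phi:\mathcal X\to\mathbb Z^d$ and an inner product on $\mathbb R^d$. The \emph{imbalance} after $t$ units is
\[
D_t=\sum_{s\le t}Z_s\phi(X_s).
\]
Let $\mf_t$ be the $\sigma$-field generated by $Z_1,\ldots,Z_t$.

\begin{definition}[Balancing design]\label{def:design}
Units are assigned in consecutive groups of a fixed size $g$ that divides $T$. There are constants $\epsilon,c>0$ and $A\ge0$ such that the following hold whenever $t<T$ is a multiple of $g$.
\begin{enumerate}[(i)]
\item The law of $(Z_{t+1},\ldots,Z_{t+g})$ given $\mf_t$ is determined by $D_t$ and the profiles in the group. It gives each unit each treatment with probability at least $\epsilon$.
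\item The increment $u=D_{t+g}-D_t$ lies in a subspace $U$ determined by the profiles in the group, and
\[
\E\{\ip{D_t}{u}\mid\mf_t\}\le A-c\|P_UD_t\|.
\]
\end{enumerate}
\end{definition}

Part (ii) says that the design pushes back on the component of the imbalance that the current group can change.

\begin{example}[Minimization]\label{ex:min}
Take finitely many factors $f_j$, each a function on $\mathcal X$, with weights $w_j>0$ that sum to one. Let $\phi(x)$ stack the indicators of the levels of all factors, and give the coordinates of factor $j$ weight $w_j$ in the inner product. Then
\[
\gamma(x,x'):=\ip{\phi(x)}{\phi(x')}=\sum_jw_j\I\{f_j(x)=f_j(x')\}\in[0,1].
\]
Fix $p\in(1/2,1)$ and let $q=1-p$. With probability $p$, unit $t$ receives the treatment that makes $\|D_t\|$ smaller. Ties are broken by a fair coin. Equivalently,
\[
\E(Z_t\mid\mf_{t-1})=-(2p-1)\sgn\ip{D_{t-1}}{\phi(X_t)}.
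\]
This covers the procedure of Pocock and Simon (1975) with the variance measure, and its extension by Hu and Hu (2012). Definition~\ref{def:design} holds with $g=1$, $U$ the span of the arriving unit's feature vector, $\epsilon=q$, $c=2p-1$ and $A=0$.

We call the design \emph{stratified} if $\gamma$ takes only the values $0$ and $1$. It then runs the biased coin of Efron (1971) independently within each stratum. If two profiles agree on some factors and differ on others, the design is not stratified.
\end{example}

\begin{example}[Pairwise sequential randomization]
Take $g=2$, give the two units opposite treatments, and choose the better of the two allocations with probability $p$ (Qin et al., 2016). With a fixed metric, Definition~\ref{def:design} holds with $U$ spanned by the difference of the two feature vectors.
\end{example}

\begin{example}[Sequential rerandomization]
Take an even $g\ge4$, and let $u_1,\ldots,u_M$ be the increments of the allocations that treat half of the group. Choose uniformly among the $m<M$ allocations with the smallest $\|D_t+u_j\|$, where $m$ is large enough for each unit to be able to receive either treatment. This is the best-choice version of the design of Zhou et al.\ (2018) used by Li and Zhao (2026), with a fixed metric. The mean of the $m$ smallest values of $a_j=\|D_t+u_j\|^2$ is at most $\bar a-(\max_ja_j-\bar a)/(M-1)$. The $u_j$ come in opposite pairs, so
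\[
\E\{\ip{D_t}{u}\mid\mf_t\}\le C-\max_j|\ip{D_t}{u_j}|/(M-1).
\]
Definition~\ref{def:design} therefore holds with $U$ the span of the $u_j$.
\end{example}

\subsection{Potential outcomes and the treatment effect}

Unit $t$ has potential outcomes $Y_t(1),Y_t(-1)\in[-1,1]$, and we observe $Y_t=Y_t(Z_t)$. A \emph{population} is an ordered list of $T$ profiles and pairs of potential outcomes. Unless stated otherwise it is fixed, and it may change arbitrarily with $T$. The estimand is
\[
\tau=T^{-1}\sum_{t=1}^T\tau_t,\qquad \tau_t=Y_t(1)-Y_t(-1).
\]

\subsection{Estimators}

Let $\dm$ be the difference between the mean observed outcomes of the two arms, with an empty mean set to zero. We call an estimator \emph{order-blind} if it is a function of the unordered collection of triples $(X_t,Z_t,Y_t)$. The difference in means, analysis of covariance with or without interactions, and post-stratification are all order-blind.

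For the second estimator, cut the units into $n=\lceil T/L\rceil$ consecutive blocks $B_1,\ldots,B_n$ of length $L$, where $L\le T$ is a multiple of $g$ and the last block may be shorter. The blocks play no role in the assignment. For $t\in B_b$, let
\[
e_t(z)=\pr\{Z_t=z\mid\mf_{(b-1)L}\}\ge\epsilon.
\]
This probability can be computed by running the design forward from $D_{(b-1)L}$ on the recorded profiles. Let $\hat m_t(z)\in[-1,1]$ be a prediction of $Y_t(z)$ from the covariates and the data in earlier blocks, possibly zero. Define
\[
\hat Y_t(z)=\hat m_t(z)+\frac{\I(Z_t=z)}{e_t(z)}\{Y_t-\hat m_t(z)\},\qquad
\hat\theta_b=\sum_{t\in B_b}\{\hat Y_t(1)-\hat Y_t(-1)\}.
\]
The \emph{blockwise estimator} and its variance estimator are
\[
\hat\tau_L=T^{-1}\sum_{b=1}^n\hat\theta_b,\qquad
\hat V=T^{-1}\sum_{b=1}^n(\hat\theta_b-|B_b|\hat\tau_L)^2.
\]
For $L=g$, $\hat\tau_L$ is the estimator that Li and Zhao (2026) propose for these designs.

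\section{Design-based theory of covariate balance}

\begin{theorem}\label{thm:balance}
Assume the balancing design in Definition~\ref{def:design}. There are constants $\lambda>0$ and $C$ such that
\[
\E\exp(\lambda\|D_t\|)\le C
\]
for every $T$, every sequence of profiles and every $t\le T$. The constants depend only on $g$, $\phi$, the inner product, the subspaces $U$, and $(c,A)$.
\end{theorem}

In particular, all marginal imbalances under minimization are $O_\pr(1)$, whatever the arrival order. By conditioning, the same holds for any random sequence of profiles that is independent of the randomization.

With i.i.d.\ profiles, $\|D_t\|$ has negative drift whenever it is large. For a fixed sequence it need not, because the arriving units may be nearly orthogonal to $D_t$ for arbitrarily long stretches. The proof follows the distances from $D_t$ to all subspaces that a stretch of arrivals can span. We weight these distances so that the largest one is either unchanged by the next arrival or has negative drift.

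\section{Design-based theory of the difference in means}

\subsection{Consistency holds only under stratification}

Under minimization every unit is treated with marginal probability $1/2$, and by Theorem~\ref{thm:balance} the margins are almost exactly balanced. These two properties do not imply consistency.

\begin{theorem}\label{thm:dichotomy}
Assume the minimization in Example~\ref{ex:min}.
\begin{enumerate}[(i)]
\item If the design is stratified, then $\E(\dm-\tau)^2\le C/T$ for every population.
\item If the design is not stratified, there are populations with $Y_t(1)=Y_t(-1)\in\{0,1\}$ for all $t$ on which
\[
\dm=(2p-1)^2Z_1+O_\pr(T^{-1/2}).
\]
\item If the design is not stratified, every sequence of order-blind estimators $\hat\tau$ satisfies
\[
\liminf_{T\to\infty}\ \sup\ \pr\{|\hat\tau-\tau|\ge(2p-1)^2/12\}>0,
\]
where the supremum is over populations with binary outcomes.
\end{enumerate}
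\end{theorem}

With $p=0.85$, part (ii) gives an estimated risk difference of $\pm0.49$ for a treatment that has no effect on any unit. Any interval centered at $\dm$ whose length tends to zero then has coverage tending to zero.

The cause is that an early assignment can shift all later values of $\ip{D_{t-1}}{\phi(X_t)}$ by a fraction of a step. Later units keep this score small, but may be unable to cancel the fraction. The early assignment then influences all later ones.

\subsection{One atypical unit in an i.i.d.\ sample}

The outcomes in Theorem~\ref{thm:dichotomy}(ii) alternate over time. The next result involves no pattern in time.

Consider minimization with two equally weighted factors: center, with levels $1,2,3$, and a binary covariate, with levels $1,2$. Unit 1 comes from center 3. The profiles of all later units are i.i.d.\ on $\{1,2\}^2$ with positive probabilities $\pi=(\pi_{ij})$.

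\begin{theorem}\label{thm:one}
In this setting there is a real-analytic function $J(\pi,p)$, nonzero for Lebesgue almost every $(\pi,p)$, such that almost surely
\[
T^{-1}\sum_{t=1}^TZ_t\I\{X_t=(i,j)\}\to(-1)^{i+j}J(\pi,p)Z_1\qquad(i,j=1,2).
\]
Consequently, if both potential outcomes of each unit with profile $(i,j)$ equal $y_{ij}$, then $\tau=0$ and, for almost every sequence of profiles,
\[
\dm\to2J(\pi,p)Z_1(y_{11}-y_{12}-y_{21}+y_{22})\quad\text{almost surely.}
\]
\end{theorem}

Without unit 1, the within-stratum imbalances are of order $\sqrt T$ (Hu and Zhang, 2020). With it, they are of order $T$. The constant can be small. In the limiting case computed in the proof, the treated fraction of the rarest cell differs from $1/2$ by about $0.007$. Post-stratification removes this particular error, but by Theorem~\ref{thm:dichotomy}(iii) it is not a general remedy.

\begin{remark}
It follows that $\dm$ is not uniformly consistent even over i.i.d.\ samples. Give center 3 probability $1/T$. With probability tending to $\delta/e$, exactly one unit comes from center 3 and it is among the first $\delta T$ units. The earlier units contribute $O(\delta)$ to $\dm$, and they leave a tight imbalance by Theorem~\ref{thm:balance}. The proof of Theorem~\ref{thm:one} applies from any initial imbalance, so the claim follows by taking $\delta$ small.
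\end{remark}

\section{Design-based theory of the blockwise estimator}

\subsection{Sampling properties and confidence intervals}

Let $\theta_b=\sum_{t\in B_b}\tau_t$, and define
\[
\check V=T^{-1}\sum_{b=1}^n\var\{\hat\theta_b\mid\mf_{(b-1)L}\},\qquad
\Omega=T^{-1}\sum_{b=1}^n(\theta_b-|B_b|\tau)^2.
\]

\begin{condition}\label{cond:clt}
As $T\to\infty$, (i) $L=O(T^{1/5})$; (ii) $1/\check V=O_\pr(1)$; and (iii) $LT^{-1}\sum_t\var\{\hat m_t(z)\}\to0$ for $z=\pm1$.
\end{condition}

Part (ii) excludes a degenerate variance. Part (iii) is automatic for nonrandom predictions, including the IPW case $\hat m_t=0$.

\begin{theorem}\label{thm:clt}
Assume the balancing design in Definition~\ref{def:design}, with any sequence of populations.
\begin{enumerate}[(i)]
\item $\E(\hat\tau_L)=\tau$ and $\var(\hat\tau_L)\le CL/T$, where $C$ depends only on $\epsilon$.
\item Under Condition~\ref{cond:clt}, $\check V^{-1/2}\sqrt T(\hat\tau_L-\tau)$ converges in distribution to $\mathcal N(0,1)$, and $\hat V/(\check V+\Omega)\to1$ in probability.
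\item Under Condition~\ref{cond:clt}, for every $\alpha\in(0,1)$,
\[
\liminf_{T\to\infty}\pr\Big\{|\hat\tau_L-\tau|\le\Phi^{-1}(1-\alpha/2)(\hat V/T)^{1/2}\Big\}\ge1-\alpha.
\]
The coverage tends to $1-\alpha$ if $\tau_t$ is constant across units.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:random}
Theorem~\ref{thm:clt} does not follow from the theory of Li and Zhao (2026), even for $L=1$. Their variance convergence condition implies $\check V/\E(\check V)\to1$. For every minimization rule that is not stratified, there are populations on which $\check V$ tends to $1/2$ when $Z_1=1$ and to $(p^2/q+q^2/p)/2>1/2$ when $Z_1=-1$. Our proof instead uses Theorem~\ref{thm:balance}. The imbalance takes so few values that it cannot track the running estimation error, although it can make the variance random.
\end{remark}

\subsection{Efficiency when no profile dies out}

Weighting unit by unit has a cost. Under minimization with $L=1$, $\hat m_t=0$ and $Y_t(1)=Y_t(-1)=y_t$, unit $t$ contributes $y_t^2/(pq)$ to $T\check V$ unless there is a tie. Under simple randomization it would contribute only $4y_t^2$. Long blocks remove this cost. To state the result, we let the population be random, independently of the coins used by the design, and include it in $\mf_0$.

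\begin{condition}\label{cond:persistent}
There are a fixed set $\mathcal X_0\subset\mathcal X$ and a constant $\eta>0$ such that $X_t\in\mathcal X_0$ and $\pr(X_t=x\mid X_1,\ldots,X_{t-1})\ge\eta$ for all $t$ and all $x\in\mathcal X_0$.
\end{condition}

Condition~\ref{cond:persistent} holds for i.i.d.\ profiles, and it allows drift and serial dependence. It places no restriction on the potential outcomes.

\begin{theorem}\label{thm:efficiency}
Assume the minimization in Example~\ref{ex:min} and Condition~\ref{cond:persistent}, and take $\hat m_t=0$. Then
\[
T\,\E(\hat\tau_L-\dm)^2\le C/L.
\]
\end{theorem}

Theorems~\ref{thm:clt} and~\ref{thm:efficiency} suggest letting $L$ grow slowly, for example like $\log T$. The interval is then valid under every arrival order with a nondegenerate variance. Under Condition~\ref{cond:persistent}, its center differs from $\dm$ by $o_\pr(T^{-1/2})$. In that case $\dm$ can replace $\hat\tau_L$, which gives a design-based central limit theorem and confidence interval for the difference in means itself. Theorem~\ref{thm:one} shows that this last conclusion can fail when one unit violates Condition~\ref{cond:persistent}.

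\section{Discussion}

For nonexchangeable units, balance and valid inference are separate matters. Minimization always delivers balance, but an analysis that is valid for every population must use the arrival order. The blockwise estimator does so, and it reduces asymptotically to the familiar estimator when all profiles keep arriving. Computing it requires only the assignment rule and the ordered trial record.

We have treated two arms, bounded outcomes, a fixed finite set of profiles and quadratic measures of imbalance. The constants in Theorem~\ref{thm:balance} deteriorate quickly with $d$ and depend on the angles between the subspaces $U$. The results therefore do not cover continuous covariates or a number of centers that grows with $T$.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ajtai, M., Aspnes, J., Naor, M., Rabani, Y., Schulman, L. J. and Waarts, O. (1998). Fairness in scheduling. \emph{Journal of Algorithms} 29.

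Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. \emph{Proceedings of STOC}.

Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proceedings of the American Mathematical Society} 26.

Braverman, M., Garg, S. and Zamir, O. (2021). Tight space complexity of the coin problem. \emph{Proceedings of FOCS}.

Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58.

Fang, H. and Ma, W. (2026). A general (non-Markovian) framework for covariate adaptive randomization: achieving balance while eliminating the shift. arXiv:2602.22648.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}.

Hu, F. and Zhang, L.-X. (2020). On the theory of covariate-adaptive designs. arXiv:2004.02994.

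Hu, Y. and Hu, F. (2012). Asymptotic properties of covariate-adaptive randomization. \emph{Annals of Statistics} 40.

Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Liu, X., Hu, F. and Ma, W. (2025). The properties of covariate-adaptive randomization procedures with possibly unequal allocation ratio. \emph{Annals of Applied Statistics} 19.

Ma, W., Hu, F. and Zhang, L. (2015). Testing hypotheses of covariate-adaptive randomized clinical trials. \emph{Journal of the American Statistical Association} 110.

Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. (2009). Maximum overhang. \emph{American Mathematical Monthly} 116.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31.

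Proschan, M., Brittain, E. and Kammerman, L. (2011). Minimize the use of minimization with unequal allocation. \emph{Biometrics} 67.

Qin, Y., Li, Y., Ma, W. and Hu, F. (2016). Pairwise sequential randomization and its properties. arXiv:1611.02802.

Sengupta, S., Khamaru, K., Ghosh, S. and Dasgupta, T. (2025). Design stability in adaptive experiments: implications for treatment effect estimation. arXiv:2510.22351.

Taves, D. R. (1974). Minimization: a new method of assigning patients to treatment and control groups. \emph{Clinical Pharmacology and Therapeutics} 15.

Ye, T., Yi, Y. and Shao, J. (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. \emph{Biometrika} 109.

Zhou, Q., Ernst, P. A., Morgan, K. L., Rubin, D. B. and Zhang, A. (2018). Sequential rerandomization. \emph{Biometrika} 105.
\par}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
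\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\bf\Large Supplementary Material\end{center}

Section~\ref{sec:lemmas} collects the lemmas. Sections~\ref{sec:pf1}, \ref{sec:pf2} and~\ref{sec:pf3} prove the results on balance, the difference in means and the blockwise estimator, in that order.

\paragraph*{Useful facts.}
Let $\hht=2T^{-1}\sum_tZ_tY_t$. Direct calculation gives
\begin{equation}\label{eq:ht}
\hht-\tau=T^{-1}\sum_tZ_t\{Y_t(1)+Y_t(-1)\},\qquad
|\dm-\hht|\le2T^{-1}\Big|\sum_tZ_t\Big|.
\end{equation}
Under minimization, $\sum_tZ_t$ is the sum of the coordinates of $D_T$ that belong to any one factor. Theorem~\ref{thm:balance}, whose proof uses only Lemma~\ref{lem:drift}, therefore implies
\begin{equation}\label{eq:dmht}
\E(\dm-\hht)^2\le C/T^2.
\end{equation}

\section{Lemmas}\label{sec:lemmas}

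\subsection{Lemmas on drift and forgetting}

\begin{lemma}\label{lem:drift}
Let $y$ be a fixed vector and $u$ a random vector with $\|u\|\le B$ and $\E\ip yu\le-a\|y\|$, where $a>0$. If $\|y\|\ge B^2/a$ and $0<\lambda\le a/(4B^2)$, then $\E e^{\lambda\|y+u\|}\le(1-\lambda a/4)e^{\lambda\|y\|}$.
\end{lemma}

\begin{proof}
The increment $\Delta=\|y+u\|-\|y\|$ satisfies $|\Delta|\le B$ and $\Delta\le\ip yu/\|y\|+B^2/(2\|y\|)$, so $\E\Delta\le-a/2$. Necessarily $a\le B$, so $\lambda B\le1$. Hence $\E e^{\lambda\Delta}\le1+\lambda\E\Delta+\lambda^2B^2\le1-\lambda a/4$.
\end{proof}

\begin{lemma}\label{lem:forget}
Under minimization and Condition~\ref{cond:persistent}, there is $\rho<1$ such that $\E|\E(Z_t\mid\mf_s)|\le C\rho^{t-s}$ for all $s<t$.
\end{lemma}

\begin{proof}
At time $s$, start a second copy $D'$ of the design from $-D_s$. Give both copies the same profiles. Use independent coins until the copies meet, and the same coins afterwards. By symmetry, the assignment of unit $t$ in the second copy has conditional mean $-\E(Z_t\mid\mf_s)$. Thus $\E|\E(Z_t\mid\mf_s)|$ is at most the probability that the copies have not met by time $t-1$. We bound this probability by revealing the profiles one at a time, using the argument of Hairer and Mattingly (2011).

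Let $\Lambda\subset\mathbb Z^d$ be the lattice generated by $\phi(\mathcal X_0)$. Both copies lie in $\Lambda$, and their difference lies in $2\Lambda$. From a state $y\in\Lambda$, the next increment satisfies
\[
\E\ip yu\le-(2p-1)\eta\max_{x\in\mathcal X_0}|\ip y{\phi(x)}|\le-a\|y\|
\]
for some $a>0$. Let $G=e^{\lambda\|D\|}+e^{\lambda\|D'\|}$ with $\lambda$ small. By Lemma~\ref{lem:drift} and iteration, there are $\beta<1$ and $C_0$ such that the conditional mean of $G$ after any positive number of steps is at most $\beta G+C_0$.

The set of pairs with $G\le2C_0/(1-\beta)$ is finite. If $D-D'=2\sum_xk_x\phi(x)$ with integers $k_x$, the copies meet within $\sum_x|k_x|$ steps with probability at least $(\eta q^2)^{\sum_x|k_x|}$. So there are $k$ and $\delta>0$ such that, from every pair in the finite set, they meet within $k$ steps with probability at least $\delta$.

Put $\nu=\delta/(2C_0)$ and $H=(1+\nu G)\I(\text{the copies have not met})$. The conditional mean of $H$ after $k$ steps is at most $1-\delta/2+\nu\beta G$ on the finite set, and at most $1+\nu(1+\beta)G/2$ off it. In both cases it is at most $\rho_0H$ for a constant $\rho_0<1$. Theorem~\ref{thm:balance} bounds $\E H$ at time $s$, and the result follows by iteration.
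\end{proof}

\subsection{Lemmas for the central limit theorem}

In this subsection, $(\mathcal G_b)$ is a filtration and $S_1,\ldots,S_{n+1}$ take values in a countable set. Each $S_b$ is $\mathcal G_{b-1}$-measurable, and the law of $S_{b+1}$ given $\mathcal G_{b-1}$ depends only on $b$ and $S_b$. We assume that there is a set $\mathcal S$ of $w\ge1$ states with $\sum_{b\le n}\pr(S_b\notin\mathcal S)\le1$.

The first lemma combines the second moment with the mean distance between two independent copies. That device is due to Paterson et al.\ (2009). Braverman, Garg and Zamir (2021) found the same exponent $1/3$ for testing a coin with little memory.

\begin{lemma}\label{lem:variation}
Let $f_b$ be functions with values in $[0,1]$, and let $\bar f_b(s)=\E\{f_{b+1}(S_{b+1})\mid S_b=s\}$. If $\bar f_b\ge f_b$ for all $b\le n$, then
\[
\sum_{b\le n}\E|f_{b+1}(S_{b+1})-\bar f_b(S_b)|\le(3nw)^{1/3}+1.
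\]
\end{lemma}

\begin{proof}
Let $p_{bs}=\pr(S_b=s)$ and $\delta_{bs}=\E\{|f_{b+1}(S_{b+1})-\bar f_b(s)|\mid S_b=s\}$. We have $\E f_{b+1}(S_{b+1})^2\ge\E f_b(S_b)^2+\sum_sp_{bs}\delta_{bs}^2$, so $\sum_{b,s}p_{bs}\delta_{bs}^2\le1$.

Let $S'$ be an independent copy of the chain, and put $\Gamma_b=\E|f_b(S_b)-f_b(S'_b)|$. Condition on $(S_b,S_b')=(s,s')$. By Jensen's inequality, the mean of $|f_{b+1}(S_{b+1})-f_{b+1}(S'_{b+1})|$ is at least $|\bar f_b(s)-\bar f_b(s')|$, and it is at least $\delta_{bs}$ when $s=s'$. Hence
\[
\Gamma_{b+1}\ge\Gamma_b-2\E\{\bar f_b(S_b)-f_b(S_b)\}+\sum_sp_{bs}^2\delta_{bs}.
\]
The expectations in the middle term telescope to at most one, so $\sum_{b,s}p_{bs}^2\delta_{bs}\le3$.

Now write $p_{bs}\delta_{bs}=(p_{bs}\delta_{bs}^2)^{1/3}(p_{bs}^2\delta_{bs})^{1/3}$. By H\"older's inequality, the $nw$ terms with $s\in\mathcal S$ sum to at most $(3nw)^{1/3}$. The other terms sum to at most one.
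\end{proof}

\begin{lemma}\label{lem:norming}
Let $\xi_1,\ldots,\xi_n$ be martingale differences for $(\mathcal G_b)$ with $|\xi_b|\le B$. Suppose that $\sigma_b^2=\E(\xi_b^2\mid\mathcal G_{b-1})$ depends only on $b$ and $S_b$. Put $M_b=\sum_{k\le b}\xi_k$ and $V_b=\sum_{k\le b}\sigma_k^2$, and let $\zeta$ be an independent standard normal variable. For $v\ge B^2$ and $z\in\mathbb R$,
\[
\left|\pr\left(\frac{M_n+\sqrt v\,\zeta}{\sqrt{V_n+v}}\le z\right)-\Phi(z)\right|\le C_z\frac{B(nw)^{1/3}}{\sqrt v},
\]
where $C_z$ depends only on $z$.
\end{lemma}

\begin{proof}
Rescale so that $B=1$. For $r\ge1$, define
\[
H_b(r)=\Phi\left(\frac{z\sqrt{V_b+r}-M_b}{\sqrt r}\right),\qquad d_b(r)=H_b(r)-H_{b-1}(r+\sigma_b^2).
\]
Since $H_0(r)=\Phi(z)$, the difference to be bounded is
\[
\E H_n(v)-\Phi(z)=\sum_b\E d_b(v+V_n-V_b).
\]

We first bound the derivative $d_b'(r)$. Let $F(x,r)=\Phi(x/\sqrt r)$, which solves $\partial_rF=\frac12\partial_x^2F$. Fix $r$, and put $a=z\sqrt{V_b+r}-M_{b-1}$ and $\dot a=z/(2\sqrt{V_b+r})$. Both are $\mathcal G_{b-1}$-measurable. With $\dot a$ held fixed, let $Q=\frac12\partial_x^2F+\dot a\,\partial_xF$. Then
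\[
d_b'(r)=Q(a-\xi_b,r)-Q(a,r+\sigma_b^2).
\]
The function $Q$ solves the same heat equation, and $|\partial_x^jQ(x,r')|\le C_zr^{-1-j/2}$ for $r'\ge r$ and $j\le4$. Expand both terms around $(a,r)$. In the conditional mean, the term linear in $\xi_b$ vanishes and the two terms $\frac12\sigma_b^2\partial_x^2Q$ cancel. As $\E(|\xi_b|^3\mid\mathcal G_{b-1})\le\sigma_b^2\le1$, we obtain
\begin{equation}\label{eq:dprime}
|d_b'(r)|\le C_zr^{-3/2},\qquad|\E\{d_b'(r)\mid\mathcal G_{b-1}\}|\le C_z\sigma_b^2r^{-5/2}.
\end{equation}

For $r\ge v$, let $f_b^r(s)=\pr(v+V_n-V_{b-1}\le r\mid S_b=s)$. These functions satisfy the hypothesis of Lemma~\ref{lem:variation}. Since $d_b(r)\to0$ as $r\to\infty$, Fubini's theorem and the Markov property give
\[
\sum_b\E d_b(v+V_n-V_b)=-\int_v^\infty\sum_b\E\{d_b'(r)f^r_{b+1}(S_{b+1})\}\,dr.
\]
Split $f_{b+1}^r(S_{b+1})$ into $\bar f_b^r(S_b)$ and a remainder. By \eqref{eq:dprime} and Lemma~\ref{lem:variation}, the remainders contribute at most $C_z(nw)^{1/3}r^{-3/2}$ to the integrand. The other terms contribute at most
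\[
C_zr^{-5/2}\,\E\sum_b\sigma_b^2\I(V_n-V_b\le r-v)\le C_zr^{-5/2}(r-v+1)\le C_zr^{-3/2}.
\]
Integrating over $r$ proves the lemma.
\end{proof}

\section{Proof of the result on balance}\label{sec:pf1}

\begin{proof}[\bf Proof of Theorem~\ref{thm:balance}]
Let $B$ bound the norm of the increment of a group. It suffices to consider times that are multiples of $g$.

\emph{Step 1: a family of weighted distances.}
Only finitely many subspaces $U$ occur. Let $\mathcal W$ be the finite set of all their sums, including $\{0\}$. There is a constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
\|P_{W+U}y\|\le\kappa(\|P_Wy\|+\|P_Uy\|)\qquad(U,W\in\mathcal W,\ y\in\mathbb R^d),
\end{equation}
because both sides depend only on $P_{W+U}y$ and are norms on $W+U$. Choose $\delta\in(0,1/4]$ with $c/(2\kappa\sqrt\delta)\ge c+B+1$, and put $b_k=\delta^{d+1-k}$ for $k=0,\ldots,d$. Define
\[
N_W(y)=(1+b_{\dim W})^{1/2}\|y-P_Wy\|,\qquad N(y)=\max_{W\in\mathcal W}N_W(y).
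\]
Then $(1+b_0)\|y\|^2\le N(y)^2\le2\|y\|^2$. Call $W$ \emph{leading} at $y$ if $N_W(y)^2\ge N(y)^2-b_0\|y\|^2$. If $W$ is not leading, then
\begin{equation}\label{eq:notleading}
N_W(y)\le\vartheta N(y),\qquad\vartheta=(1-b_0/2)^{1/2}<1.
\end{equation}

\emph{Step 2: a leading distance is unchanged or has negative drift.}
Let the current imbalance be $y$, and let the next group have subspace $U$ and increment $u$. If $U\subset W$, then $N_W(y+u)=N_W(y)$.

Suppose instead that $U\not\subset W$, and that $W$ is leading at $y$ and has dimension $k$. Then $N_W(y)^2\ge\|y\|^2$, which gives
\[
\|P_Wy\|^2\le b_k\|y\|^2.
\]
The subspace $W'=W+U$ has dimension at least $k+1$. Therefore
\[
(1+2b_k)\|y\|^2\ge N_W(y)^2+b_0\|y\|^2\ge N_{W'}(y)^2\ge(1+b_{k+1})(\|y\|^2-\|P_{W'}y\|^2).
\]
Since $2b_k\le b_{k+1}/2$, this gives $\|P_{W'}y\|^2\ge b_{k+1}\|y\|^2/4=b_k\|y\|^2/(4\delta)$. By \eqref{eq:kappa},
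\[
\|P_Uy\|\ge\{1/(2\kappa\sqrt\delta)-1\}\sqrt{b_k}\,\|y\|.
\]
Definition~\ref{def:design}(ii) and the choice of $\delta$ now yield
\[
\E\ip{y-P_Wy}{u-P_Wu}\le A-c\|P_Uy\|+B\|P_Wy\|\le A-\sqrt{b_0}\,\|y\|.
\]
Also $\|y\|/2\le\|y-P_Wy\|\le\|y\|$. Apply Lemma~\ref{lem:drift} to $y-P_Wy$ and $u-P_Wu$, with $a=\sqrt{b_0}/2$. It gives constants $\lambda,R>0$ and $\beta\in(0,1)$ such that
\[
\E e^{\lambda N_W(y+u)}\le(1-\beta)e^{\lambda N_W(y)}\qquad\text{if }\|y\|\ge R.
\]

If $\|y\|<R$, or if $W$ is not leading, then $e^{\lambda N_W(y+u)}\le Ce^{\lambda\vartheta N(y)}$ by \eqref{eq:notleading} and $\|u\|\le B$. Thus, for every $y$ and every $U\not\subset W$,
\begin{equation}\label{eq:onestep}
\E e^{\lambda N_W(y+u)}\le(1-\beta)e^{\lambda N_W(y)}+Ce^{\lambda\vartheta N(y)}.
\end{equation}

\emph{Step 3: closing the bound.}
Let $m_W(t)=\E e^{\lambda N_W(D_t)}$, and let $m^*<\infty$ be its maximum over $W\in\mathcal W$ and multiples $t\le T$ of $g$. Jensen's inequality gives $\E e^{\lambda\vartheta N(D_t)}\le(|\mathcal W|m^*)^\vartheta$. The profiles are fixed, so whether $U\subset W$ at a given time is not random. By \eqref{eq:onestep}, at each time either $m_W(t+g)=m_W(t)$ or
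\[
m_W(t+g)\le(1-\beta)m_W(t)+C(|\mathcal W|m^*)^\vartheta.
\]
Since $m_W(0)=1$, induction gives $m^*\le\max\{1,C(|\mathcal W|m^*)^\vartheta/\beta\}$. As $\vartheta<1$, this bounds $m^*$ by a constant that depends on neither $T$ nor the profiles. Take $W=\{0\}$ to conclude.
\end{proof}

\section{Proofs of the results on the difference in means}\label{sec:pf2}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dichotomy}]
(i) Assignments in different strata are independent and have mean zero. Within a stratum, Lemma~\ref{lem:forget} applies with a single profile. The covariance between its $k$th and $l$th assignments is therefore at most $C\rho^{|k-l|}$ in absolute value. The claim follows from \eqref{eq:ht} and \eqref{eq:dmht}.

(ii) Choose $x,x'$ with $\gamma=\gamma(x,x')\in(0,1)$. Let $X_1=x'$ and $X_t=x$ for $t\ge2$. Put
\[
K_t=Z_1\sum_{s=2}^tZ_s,\qquad R_t=|K_t+1/2|-1/2.
\]
The score $\ip{D_t}{\phi(x)}=Z_1(K_t+\gamma)$ is never zero. If $K_t\ge0$ then $R_t=K_t$, and otherwise $R_t=-K_t-1$. Since $K_t$ has the parity of $t-1$, the sign of the score is $Z_1(-1)^{t-1+R_t}$.

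For $t\ge2$, let $\varepsilon_t=1$ if unit $t$ receives the preferred treatment, and $\varepsilon_t=-1$ otherwise. These variables are i.i.d.\ with mean $2p-1$, and
\begin{equation}\label{eq:parity}
(-1)^{t-1}Z_t=Z_1\varepsilon_t(-1)^{R_{t-1}},\qquad R_t=\max(R_{t-1}-\varepsilon_t,0).
\end{equation}
The reflected walk $R_t$ has stationary probabilities proportional to $(q/p)^k$. Under this law it is even with probability $p$, so $(-1)^{R_t}$ has mean $2p-1$. Its excursions from zero are i.i.d., and their lengths have exponential tails. The central limit theorem for sums over excursions gives
\begin{equation}\label{eq:alt}
\sum_{t=1}^T(-1)^{t-1}Z_t=(2p-1)^2Z_1T+O_\pr(\sqrt T).
\end{equation}
Take $Y_t(1)=Y_t(-1)=\I(t\text{ is odd})$. Then $\hht=T^{-1}\sum_t\{1+(-1)^{t-1}\}Z_t$. The claim follows from \eqref{eq:alt}, \eqref{eq:dmht} and $\sum_tZ_t=O_\pr(1)$.

(iii) Keep these profiles, and put $a=(2p-1)^2/4$. Set $Y_1(1)=0$ and $Y_t(-1)=0$ for all $t$. For $t\ge2$, draw $Y_t(1)$ as independent Bernoulli variables. Their means are $1/2+(-1)^{t-1}/4$ under $\pr_1$, and $1/2+a$ under $\pr_2$. Then $\tau$ tends in probability to $1/2$ under $\pr_1$ and to $1/2+a$ under $\pr_2$. The assignments have the same law under both.

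Let $m=T/2+O_\pr(1)$ be the number of treated units among $2,\ldots,T$, and let $\Sigma$ be the sum of their outcomes. Given the assignments, an order-blind estimator is a function of $\Sigma$. By \eqref{eq:alt}, under $\pr_1$ and on $\{Z_1=1\}$,
\[
\Sigma=\frac m2+\frac18\sum_{t=2}^T(-1)^{t-1}(1+Z_t)+O_\pr(\sqrt T)=m(1/2+a)+O_\pr(\sqrt T).
\]
So, for a large fixed $k$ and all large $T$, the event
\[
G=\{Z_1=1,\ m\ge T/4,\ |\Sigma-m(1/2+a)|\le k\sqrt T\}
\]
has $\pr_1(G)\ge1/4$.

Condition on assignments with $m\ge T/4$. Under $\pr_1$, $\Sigma$ is the sum of two independent binomial variables, one of which has at least $m/2$ trials. Each value therefore has probability $O(T^{-1/2})$. Under $\pr_2$, $\Sigma$ is binomial, and by Stirling's formula each value allowed by $G$ has probability at least a constant times $T^{-1/2}$. For $E=\{\hat\tau\le1/2+a/2\}$, it follows that $\pr_1(E\cap G)\le C\pr_2(E)$. Hence
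\[
\pr_1(E^c)+C\pr_2(E)\ge1/4.
\]
Under one of the two laws, $|\hat\tau-\tau|\ge a/3$ thus has probability bounded away from zero. Both laws are mixtures of fixed binary populations, so the same holds for one of those populations.
\end{proof}

\begin{proof}[\bf Proof of the claim in Remark~\ref{rmk:random}]
Keep the same profiles, and take $Y_t(1)=\I(t\text{ is odd})$, $Y_t(-1)=0$, $L=1$ and $\hat m_t=0$. Then $\check V=T^{-1}\sum_{t\text{ odd}}\{1/e_t(1)-1\}$. By \eqref{eq:parity}, for odd $t\ge3$, $e_t(1)$ equals $p$ if $Z_1(-1)^{R_{t-1}}=1$ and equals $q$ otherwise. The chain $R_t$ is aperiodic. The first case therefore has long-run frequency $p$ among odd $t$ if $Z_1=1$, and frequency $q$ if $Z_1=-1$. This gives the two limits.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:one}]
By symmetry we may condition on $Z_1=1$.

\emph{Step 1: a chain on a cycle.}
Let $r_1,r_2$ be the imbalances of centers 1 and 2, and let $c_1,c_2$ be those of the two levels of the covariate. Put
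\[
h=(h_1,h_2,h_3,h_4)=(-r_1,c_1,-r_2,c_2),\qquad\text{so that}\quad h_1+h_2+h_3+h_4=1.
\]
The profiles $(1,1),(2,1),(2,2),(1,2)$ correspond to the edges $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$ of a cycle. An arrival moves one unit of height along its edge. The move goes from the higher end to the lower end with probability $p$, and in a uniformly random direction at a tie. This is a noisy version of the greedy edge orientation rule of Ajtai et al.\ (1998).

Let $Q_{ij}$ be the transition kernel for profile $(i,j)$. The chain with kernel $\sum\pi_{ij}Q_{ij}$ is irreducible on the integer vectors with sum one. In the standard inner product, its increment $u$ satisfies
\[
\E\ip hu\le-(2p-1)\min_{ij}\pi_{ij}\cdot(\max_kh_k-\min_kh_k).
\]
Lemma~\ref{lem:drift} therefore applies outside a finite set, and the chain has a unique stationary law $\mu_{\pi,p}$. By Theorem~\ref{thm:balance} and Fatou's lemma, for each $p_0>1/2$ there is $\lambda>0$ with
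\begin{equation}\label{eq:tight}
\sup_{\pi,\ p\ge p_0}\mu_{\pi,p}(e^{\lambda\|h\|})<\infty.
\end{equation}

By the ergodic theorem, the four averages in the statement converge almost surely to constants. The limit for cell $(1,2)$ is $-J$, where
\[
J(\pi,p)=\pi_{12}(2p-1)\,\mu_{\pi,p}\{\sgn(h_4-h_1)\}.
\]
The margins are tight, so the limits have zero row and column sums. They therefore equal $(-1)^{i+j}J$. The limit of $\dm$ follows from \eqref{eq:ht}.

\emph{Step 2: $J$ is analytic.}
We use the following result (Meyn and Tweedie, 2009, Theorem 16.0.1). Let $Q$ be an irreducible aperiodic kernel on a countable set. Suppose that $Q\psi\le(1-\beta)\psi+C\I_F$ for a function $\psi\ge1$, a finite set $F$ and some $\beta>0$. Then $Q^k$ converges geometrically to the stationary projection $\Pi$, in the operator norm induced by $\sup|f|/\psi$.

Apply this to $Q_{\pi,p}=(I+\sum\pi_{ij}Q_{ij})/2$ at a fixed parameter value, with $\psi=e^{\lambda\|h\|}$ and $\lambda$ small. Write $Q_0$ and $\mu_0$ for the kernel and stationary law there. The operator $R=\sum_{k\ge0}(Q_0^k-\Pi)$ is bounded, and $(I-Q_0)R=I-\Pi$. For nearby parameters, $\mu_{\pi,p}(\psi)<\infty$ by \eqref{eq:tight}, and stationarity gives $\mu_{\pi,p}(Q_{\pi,p}-Q_0)R=\mu_{\pi,p}-\mu_0$. Hence
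\[
\mu_{\pi,p}=\mu_0\{I-(Q_{\pi,p}-Q_0)R\}^{-1}.
\]
The kernel $Q_{\pi,p}$ is a polynomial in $(\pi,p)$ with bounded operators as coefficients, so $J$ is analytic. The parameter set is connected. It remains to show that $J$ is not identically zero.

\emph{Step 3: a limit that can be solved.}
Take $\pi_{11}:\pi_{21}:\pi_{22}:\pi_{12}=1:\eta:\eta^2:\eta^3$ and $p=1-\eta$, and let $\eta\to0$. By \eqref{eq:tight}, a subsequence of the stationary laws converges in total variation to a law $\mu$. It suffices to show that $\mu\{\sgn(h_4-h_1)\}\ne0$.

Stationarity says that $\sum\pi_{ij}\mu_{\pi,p}(Q_{ij}f-f)=0$ for bounded $f$. The term for $(1,1)$ vanishes if $f$ depends only on $(h_3,h_4)$. The term for $(2,1)$ also vanishes if $f$ depends only on $h_4$. Divide by the largest remaining $\pi_{ij}$ and pass to the limit. For the kernels with $p=1$, this gives
\begin{enumerate}[(a)]
\item $\mu(Q_{11}f-f)=0$ for all bounded $f$;
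\item $\mu(Q_{21}f-f)=0$ for all bounded functions of $(h_3,h_4)$;
\item $\mu(Q_{22}f-f)=0$ for all bounded functions of $h_4$.
\end{enumerate}

By (a), the law of $h_1-h_2$ given $(h_3,h_4)$ is stationary for $Q_{11}$. If $h_1+h_2$ is odd, it is uniform on $\pm1$. If $h_1+h_2$ is even, it puts masses $1/4,1/2,1/4$ on $-2,0,2$.

Let $s=h_1+h_2+h_3=1-h_4$. By (b), the law of $h_3$ given $s$ is stationary for a chain with steps $\pm1$. This chain steps up with probability $\mu(h_2>h_3\mid h_3,s)+\frac12\mu(h_2=h_3\mid h_3,s)$.
\begin{itemize}
\item For $s=0$, this probability is $1$, $1/2$, $0$ when $h_3\le-1$, $h_3=0$, $h_3\ge1$, respectively.
\item For $s=1$, it is $1$, $3/4$, $1/8$, $0$ when $h_3\le-1$, $h_3=0$, $h_3=1$, $h_3\ge2$, respectively.
\end{itemize}
Detailed balance gives the law of $h_3$, and the law of $h_1-h_2$ then gives that of $h_1$:
\[
\begin{array}{c|cccc}
\text{value}&-1&0&1&2\\\hline
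h_3\text{ or }h_1\text{ given }s=0&1/4&1/2&1/4&0\\
h_3\text{ given }s=1&28/248&112/248&96/248&12/248\\
h_1\text{ given }s=1&30/248&117/248&94/248&7/248
\end{array}
\]
The laws for all other $s$ follow from two symmetries. Negating $h_1,h_2,h_3$ sends $s$ to $-s$, and adding one to each sends $s$ to $s+3$.

By (c), the law of $h_4$ is stationary for the analogous chain that compares $h_4$ with $h_3$. By the table, this chain steps down surely from $h_4\ge2$, steps up surely from $h_4\le-2$, and is irreducible on $\{-2,\ldots,2\}$. It moves from $0$ to $-1$ with probability $84/248$, and from $-1$ to $0$ with probability $242/248$. Hence
\[
\mu(h_4=-1)=\tfrac{42}{121}\,\mu(h_4=0)>0.
\]
Its mean step under $\mu$ is zero, so $\mu\{\sgn(h_4-h_3)\}=0$.

Finally, consider the mean of $\sgn(h_4-h_1)-\sgn(h_4-h_3)$ given $h_4$. By the table, it equals $9/248$ at $h_4=0$, equals $-5/248$ at $h_4=-1$, and vanishes at $h_4=-2,1,2$. Therefore
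\[
\mu\{\sgn(h_4-h_1)\}=\frac{\mu(h_4=0)}{248}\Big(9-5\cdot\frac{42}{121}\Big)>0.\qedhere
\]
\end{proof}

\section{Proofs of the results on the blockwise estimator}\label{sec:pf3}

\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}]
Put $\mathcal G_b=\mf_{bL}$ and $\xi_b=\hat\theta_b-\theta_b$. By the definition of $e_t(z)$, the $\xi_b$ are martingale differences with $|\xi_b|\le CL$. Since $n\le2T/L$, part (i) follows. Part (iii) follows from part (ii), because $\Omega\ge0$, with equality under constant effects. We prove part (ii).

\emph{Reduction to nonrandom predictions.}
Replace each $\hat m_t(z)$ by its expectation. This changes the $\hat\theta_b$ by martingale differences $\Delta_b$, and the Cauchy--Schwarz inequality gives
\[
\sum_b\E\Delta_b^2\le CL\sum_{t,z}\var\{\hat m_t(z)\}=o(T).
\]
So $\sqrt T\hat\tau_L$ changes by $o_\pr(1)$. By Minkowski's inequality, so do $\check V^{1/2}$ and $\hat V^{1/2}$. In view of Condition~\ref{cond:clt}(ii), we may assume that the predictions are nonrandom.

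\emph{Asymptotic normality.}
Let $S_b$ be the imbalance at the start of block $b$, with $S_{n+1}=D_T$. By Definition~\ref{def:design}(i), this is a Markov chain, and $\sigma_b^2=\E(\xi_b^2\mid\mathcal G_{b-1})$ depends only on $b$ and $S_b$. Let $\mathcal S$ be the set of points of $\mathbb Z^d$ with norm at most $C\log T$. It has $w=O(\log^dT)$ elements. By Theorem~\ref{thm:balance}, $\sum_b\pr(S_b\notin\mathcal S)\le1$ if $C$ is large.

Apply Lemma~\ref{lem:norming} with $B=CL$ and $v=T^{29/30}$. Its bound tends to zero, because
\[
B^2(nw)^{2/3}=O(L^{4/3}T^{2/3}\log^dT)=O(T^{14/15}\log^dT)=o(v).
\]
Here $M_n=T(\hat\tau_L-\tau)$ and $V_n=T\check V$. Condition~\ref{cond:clt}(ii) gives $v/V_n\to0$ in probability. By Slutsky's theorem, $M_n/\sqrt{V_n}$ converges in distribution to $\mathcal N(0,1)$.

\emph{Variance estimation.}
Let $a_b=\theta_b-|B_b|\tau$, so that
\[
T\hat V=\sum_b(\xi_b+a_b-|B_b|M_n/T)^2.
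\]
The martingale $\sum_b(\xi_b^2-\sigma_b^2+2a_b\xi_b)$ has variance $O(nL^4)=o(T^2)$. Hence $\sum_b(\xi_b+a_b)^2=T(\check V+\Omega)+o_\pr(T)$. Moreover, $\sum_b(|B_b|M_n/T)^2\le LM_n^2/T=o_\pr(T\check V)$. The triangle inequality and Condition~\ref{cond:clt}(ii) give $\hat V/(\check V+\Omega)\to1$ in probability.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:efficiency}]
For $t\in B_b$, let $\mu_t=\E\{Z_t\mid\mf_{(b-1)L}\}$, so that $e_t(z)=(1+z\mu_t)/2$. Then
\[
T(\hht-\hat\tau_L)=\sum_t\Delta_t,\qquad\Delta_t=\frac{\mu_tY_t}{e_t(Z_t)}.
\]
We have $|\Delta_t|\le|\mu_t|/q$. For $s\le(b-1)L$, we also have
\[
\E(\Delta_t\mid\mf_s)=\{Y_t(1)+Y_t(-1)\}\,\E(Z_t\mid\mf_s).
\]
By Lemma~\ref{lem:forget}, $\E(Z_t\mid\mf_s)$ has $L^2$ norm at most $C\rho^{(t-s)/2}$. Summing geometric series shows that
\[
F_b=\sum_{t\in B_b}\Delta_t\qquad\text{and}\qquad G_b=\E\Big(\sum_{t>bL}\Delta_t\Bigm|\mf_{bL}\Big)
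\]
have $L^2$ norms bounded by a constant that does not depend on $b$, $L$ or $T$. Therefore
\[
\E\Big(\sum_t\Delta_t\Big)^2=\sum_{b=1}^n\{\E F_b^2+2\E(F_bG_b)\}\le Cn\le2CT/L.
\]
Together with \eqref{eq:dmht} and $L\le T$, this proves the theorem.
\end{proof}

\end{document}
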